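# Which Graphoids are Generated by Connected Probability Functions?

Claude

*Autonomous unpublished manuscript*

## Abstract

Wilson showed that a probability function generates a graphoid whenever its possible configurations are connected in a certain sense. We ask which graphoids arise in this way, when the sets of values of the variables can be chosen freely. They lie strictly between the graphoids of positive functions and those of arbitrary probability functions; we give separating examples on four and on five variables. Furthermore, neither gap can be described effectively. Given a probability function which generates a graphoid, it is undecidable whether some connected function has the same independences. Given a connected function, it is undecidable whether some positive function has the same independences.

## 1 INTRODUCTION

Much of the theory of graphical representations in [Pearl, 88], such as the uniqueness of Markov boundaries, rests on the Intersection property. This is usually secured by assuming that no configuration has probability zero. [Wilson, 94] showed that it is enough for the possible configurations to be connected by the moves of a rook, which permits strong logical relationships between the variables.

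If Intersection is to survive the addition of an arbitrary new variable then connectivity is also necessary; for results of this kind see [San Martín et al., 05; Fink, 11; Peters, 15] and the survey [Boege, 25]. For a fixed set of variables it is not necessary: two copies of a coin and an independent third variable generate a graphoid. However, the zeros in this example are inessential, since adding noise to one copy changes no independence. This suggests two questions. Is every probabilistic graphoid generated by *some* connected function? And does connectivity give any graphoid which positivity does not?

We show that the first answer is no and the second is yes. Our main result is that in both cases it is undecidable whether a given function can be replaced by one of the more restricted kind.

It was known that positive functions obey rules which other probabilistic graphoids can violate [Spohn, 94], but this does not locate the connected functions. It was also known that probabilistic independence has no finite axiomatisation [Studený, 92], and that its implication problem is undecidable [Li, 23; Kühne and Yashfe, 22]. The last two papers, like this one, encode a word problem. Their encodings make non-constant variables into functions of other variables, which connectivity rules out. Our problems also differ in that a function generating the independence structure is supplied as part of the input.

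Section 2 gives definitions and tools. Sections 3 and 4 contain the two separating examples. In section 5 we find an exact criterion for a family of graphoids to be generated by connected functions. Section 6 encodes computations in this family, section 7 proves the undecidability results, and section 8 lists some remaining questions.

## 2 CONNECTED PROBABILITY FUNCTIONS

### 2.1 THE BASIC DEFINITIONS

Let $U$ be a finite set of variables, each with a finite set of values, and let $P$ be a probability function on the configurations of $U$. A configuration is *possible* if its probability is non-zero, and $P$ is *positive* if every configuration is possible. Unions are written by juxtaposition, and a variable is identified with its singleton. The marginal of $P$ on $X$ is written $P_X$.

A *statement* is a triple $(X,Z,Y)$ of disjoint subsets of $U$. Its *scope* is $XYZ$, and it is *trivial* if $X$ or $Y$ is empty. We identify it with $(Y,Z,X)$. The function $P$ *satisfies* it if $P_{XYZ}P_Z=P_{XZ}P_{YZ}$. The set $I_P$ of statements satisfied by $P$ is the structure *generated* by $P$.

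Every $I=I_P$ contains the trivial statements, and obeys the semi-graphoid law

$$I(X,Z,YW)\iff I(X,Z,Y)\ \text{ and }\ I(X,ZY,W).$$

It is a *graphoid* if it also obeys

$$I(X,ZY,W)\ \text{ and }\ I(X,ZW,Y)\implies I(X,Z,YW).\qquad\text{(Intersection)}$$

**Definition**

$P$ is *connected* if, for all disjoint $Y,W,Z\subseteq U$ and every configuration $z$ of $Z$, any two pairs $yw$ with $P(ywz)\neq0$ can be joined by a sequence of such pairs in which each step preserves $y$ or preserves $w$.

Positive functions are connected, and a connected function generates a graphoid [Wilson, 94, Propositions 1 and 2]. Let $\mathcal P$ be the class of structures generated by positive functions, $\mathcal C$ the class generated by connected functions, and $\mathcal G$ the class of graphoids generated by arbitrary probability functions. In each case any finite sets of values may be used. Thus

$$\mathcal P\subseteq\mathcal C\subseteq\mathcal G .$$

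### 2.2 PRODUCTS

If $P$ and $Q$ are probability functions on the same variables, $P\otimes Q$ is formed by drawing configurations from $P$ and $Q$ independently and giving each variable the resulting pair of values. A function on a subset of $U$ is extended to $U$ by giving each remaining variable a single value. The identity in (i) below is well known [Geiger and Pearl, 93].

### Proposition 1

(i) $I_{P\otimes Q}=I_P\cap I_Q$. If $P$ and $Q$ are both positive, or both connected, then so is $P\otimes Q$.

(ii) From a set $J$ of statements one can compute a positive rational function $\Pi_J$ which satisfies $J$, and violates every non-trivial statement whose scope is not contained in the scope of a non-trivial member of $J$.

*Proof.* (i) Multiplying the defining equations for $P$ and $Q$ gives the equation for $P\otimes Q$. Conversely, in the equation for $P\otimes Q$, fix a possible $Q$-configuration of $Z$ and sum over the $Q$-configurations of $X$ and $Y$. This gives the equation for $P$, and similarly for $Q$. Positivity is clear. For connectivity, move in one factor at a time.

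(ii) For $|S|\geq2$, give the variables of $S$ values $x_i=\pm1$, with probability proportional to $1+\frac12\prod_{i\in S}x_i$. Every proper marginal is uniform. So this function satisfies all statements whose scope does not contain $S$, and violates all non-trivial statements with scope $S$. Take the product over all $S$ not contained in the scope of a non-trivial member of $J$. ∎

### 2.3 CONDITIONAL EXPECTATIONS

For a variable $i$, let $H_i$ be the subspace of $L^2(P)$ consisting of the functions of $i$ with mean zero. For $i\ne j$ define $T_{ij}:H_j\to H_i$ by $T_{ij}f=\mathbb E[f\mid i]$. Then $T_{ij}=0$ if and only if $i$ and $j$ are independent. The norm of $T_{ij}$ is their maximal correlation, and part (ii) below is classical [Witsenhausen, 75].

### Proposition 2

(i) If $I_P(i,j,k)$ then $T_{ik}=T_{ij}T_{jk}$.

(ii) If $P$ is connected then $\|T_{ij}\|<1$ for all $i\neq j$.

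*Proof.* (i) For $f\in H_k$ we have $\mathbb E[f\mid j]=\mathbb E[f\mid ij]$. Now take the expectation given $i$.

(ii) Conditional expectation is an orthogonal projection. So if $f\in H_j$ and $\|T_{ij}f\|=\|f\|$, then $f$ agrees with a function of $i$ on the possible configurations. It is therefore unchanged by a step preserving either $i$ or $j$. By connectivity it is constant, and hence zero. The result follows since $H_j$ has finite dimension. ∎

## 3 CONNECTIVITY AND POSITIVITY

Consider the three statements

$$(a,\emptyset,b),\qquad(a,cd,b),\qquad(c,ab,d).\tag{1}$$

The last two are the Markov properties of the cycle $a,c,b,d$. Part (i) of the next result is in essence a rule of [Spohn, 94], and part (ii) uses the uniqueness argument of [Birch, 63].

### Proposition 3

Suppose $P$ is positive and satisfies (1). Then $I_P(a,c,b)$ holds if either (i) $I_P(a,d,b)$, or (ii) $T_{ac}T_{cb}=0$.

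*Proof.* Equating two expressions for $P_{abcd}$ gives

$$P_{abc}=\frac{P_{acd}\,P_{bcd}}{P_{cd}}\cdot\frac{P_aP_b}{P_{abd}}.\tag{2}$$

Fix a value of $d$. In case (i), the right side is a function of $ac$ times a function of $bc$, which gives the result.

For (ii), let $P'=P_{ac}P_{bc}/P_c$. For $f\in H_a$ and $g\in H_b$, the $P'$-expectation of $fg$ is $\langle f,T_{ac}T_{cb}\,g\rangle=0$. Hence $P'_{ab}=P_aP_b$, and $P'$ has the same three two-variable marginals as $P_{abc}$. By (2), $\log P_{abc}-\log P'$ is a sum of functions of two variables. Therefore

$$\sum\,(P_{abc}-P')(\log P_{abc}-\log P')=0 .$$

Each term is positive unless $P_{abc}$ and $P'$ agree there, so $P_{abc}=P'$. ∎

Factorisations such as (2) are known to fail when there are zeros [Moussouris, 74]. The following example shows that the proposition itself fails for connected functions.

### Example 1

Take a $4\times4$ chess board whose squares are pairs $(x,y)$ of integers modulo 4. Two squares are *adjacent* if they agree in one co-ordinate and differ by $\pm 1$ in the other. A *band* is a set $\{(x,y):x+y\in\{t,t+1\}\}$, and a *hook* is a set $\{(x,y),(x+1,y),(x+1,y+1)\}$. We need two facts.

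- Any two adjacent squares lie in a common band and in a common hook.
- No row, column or band contains both ends of a hook.

Choose a square uniformly, and let $a$ and $b$ be its co-ordinates. Then, independently and uniformly, let $c$ be one of the two bands containing it and $d$ one of the three hooks containing it. Call the resulting probability function $B$.

By construction $B$ satisfies $(c,ab,d)$, and $a,b,c$ are pairwise independent. A band meets a hook in at most one square or in two adjacent squares, so $B$ satisfies $(a,cd,b)$. It violates $(a,c,b)$ and $(a,d,b)$, since neither a band nor a hook is a product set.

To see that $B$ is connected, fix possible values of any subset $Z$ of the variables. This confines the square to a region which is the intersection of at most one row, column, band and hook. Every such region is connected under adjacency. This is clear for the whole board, a row, a column and a band. A band meets a row or column in two adjacent squares, and regions inside a hook are covered by the second fact.

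We can move the square one step within its region: first change $c$ and $d$, where they are not fixed, so that they contain both squares, and then change $a$ or $b$. Hence any two possible configurations with the given values on $Z$ are joined by changing one variable at a time. Projecting onto $YW$ gives the sequence required by the definition.

So $B$ is connected, satisfies (1), and has $T_{ac}=0$, but violates $(a,c,b)$. By proposition 3(ii), **$I_B$ is in $\mathcal C$ but not in $\mathcal P$.**

## 4 CONNECTIVITY AND INTERSECTION

A *chain* $ijk$ is a statement $(i,j,k)$ on three single variables. Its *short pairs* are $ij$ and $jk$, and its *long pair* is $ik$. A *chain system* is a set $\Sigma$ of chains with distinct scopes. Let $J_\Sigma$ consist of $\Sigma$ and the trivial statements.

$J_\Sigma$ obeys Intersection. For if $X$, $Y$ and $W$ are non-empty, the premises are two different non-trivial statements with the same scope; otherwise the conclusion is trivial or is one of the premises.

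Let $\Delta$ be the function under which all the variables equal one fair coin. It satisfies every chain and makes every pair dependent.

### Proposition 4

Let $\Sigma$ be a chain system, let $\Pi=\Pi_{J_\Sigma}$, and let $Q$ be a positive function which satisfies $\Sigma$ and makes every short pair dependent.

(i) $Q$ satisfies no other non-trivial statement with the same scope as a chain of $\Sigma$.

(ii) $Q\otimes\Pi\otimes\Delta$ generates $J_\Sigma$, so $J_\Sigma\in\mathcal G$.

(iii) If $Q$ also makes every long pair dependent, then $Q\otimes\Pi$ generates $J_\Sigma$, so $J_\Sigma\in\mathcal P$.

*Proof.* (i) Let $ijk\in\Sigma$. Another such statement either says that one of the three variables is independent of the other two jointly, or is a second chain, which implies this by Intersection. Either way a short pair would be independent.

(ii), (iii) Each factor satisfies $J_\Sigma$. Consider a statement outside $J_\Sigma$. If its scope lies in no chain, $\Pi$ violates it. If its scope is that of a chain, $Q$ violates it. Otherwise it asserts the independence of a short or long pair, and is violated by $\Delta$ in (ii) and by $Q$ in (iii). Now apply proposition 1(i). ∎

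### Example 2

Let $U=\{a,b,c,d,e\}$ and

$$\Sigma=\{acd,\ aec,\ cbd,\ ecb,\ eab,\ abd\}.$$

Take three positive binary Markov chains, one on $a,e,c$, one on $c,b,d$ and one on $a,b$. In each, the first variable is a fair coin and each later one copies its predecessor with probability $2/3$. Each of them satisfies $\Sigma$, because every member of $\Sigma$ is either its own Markov property or has a constant variable at one end. Their product makes all the short pairs $ab$, $ac$, $ae$, $bc$, $bd$, $cd$, $ce$ dependent. So $J_\Sigma\in\mathcal G$ by proposition 4(ii).

Now let $P$ be any function satisfying $\Sigma$. Using the six chains in the order listed,

$$T_{ad}=T_{ac}T_{cd}=T_{ae}T_{ec}T_{cb}T_{bd}=T_{ae}T_{eb}T_{bd}=T_{ae}T_{ea}T_{ab}T_{bd}=T_{ae}T_{ea}T_{ad}.$$

If $P$ is connected then $\|T_{ae}T_{ea}\|<1$, so $T_{ad}=0$. But $(a,\emptyset,d)\notin J_\Sigma$. Hence **$J_\Sigma$ is in $\mathcal G$ but not in $\mathcal C$.**

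In every function generating this graphoid, the possible values of $ae$ are disconnected, although no instance of Intersection reveals this.

## 5 ORIENTED CHAIN SYSTEMS

In example 2 the operator $T_{ad}$ can be rewritten as an arbitrarily long product. For a large family of chain systems this is the only obstacle to removing the zeros.

**Definition**

An *oriented* chain system consists of a directed graph on $U$, with no loops and at most one arc between any two variables, and a set $\Sigma$ of chains $ijk$ for which $ij$, $jk$ and $ik$ are arcs. Such chains automatically have distinct scopes.

A *walk* of length $m\ge0$ is a sequence $i_0\cdots i_m$ in which consecutive variables form an arc. A *move* replaces consecutive variables $ik$ by $ijk$, or the reverse, where $ijk\in\Sigma$. The *class* $[w]$ of a walk $w$ is the set of walks obtainable from it by moves.

### Proposition 5

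Let $\mathcal A$ be a set of arcs with finite classes, and let $\mathcal F$ be the set of all contiguous subwalks of members of these classes. One can compute a positive rational function $Q$, satisfying $\Sigma$, under which the ends of an arc are dependent if and only if the arc is in $\mathcal F$.

*Proof.* The set $\mathcal F$ is finite, can be listed by applying moves exhaustively, and is closed under moves and under taking subwalks. For $w\in\mathcal F$ let $\ell(w)$ be the greatest length of a walk in $[w]$. Index the standard basis of $\mathbb R^N$ by the classes in $\mathcal F$, and fix a small rational $\eta>0$. For each arc $ij$ define a matrix[1] by

$$K_{ij}\,e_{[w]}=\begin{cases}\eta^{\,\ell(iw)-\ell(w)}\,e_{[iw]}&\text{if $w$ starts at $j$ and }iw\in\mathcal F,\\0&\text{otherwise.}\end{cases}$$

Since $\ell(iw)>\ell(w)$, these matrices tend to zero with $\eta$. Also $K_{ij}\neq0$ exactly when $ij\in\mathcal F$.

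If $ijk\in\Sigma$ then $K_{ij}K_{jk}=K_{ik}$. Indeed, for $w$ starting at $k$, the walks $ijw$ and $iw$ have the same class. If they lie in $\mathcal F$ then so does $jw$, and the exponents add. Otherwise both sides send $e_{[w]}$ to zero.

Give each variable $i$ values $x_i\in\{-1,1\}^N$, and put $\beta_{ij}=x_i^{\top}K_{ij}x_j$. Let $Q$ have the following density with respect to the uniform function:

$$D=1+\sum_{\text{arcs }ij}\beta_{ij}+\sum_{ijk\in\Sigma}\bigl(\beta_{ij}\beta_{jk}-\beta_{ik}\bigr).\tag{3}$$

This is positive for small $\eta$, and a suitable $\eta$ can be found by trial.

Each summand averages to zero over any one of its variables. For the middle variable of a chain, this is because the average of $x_jx_j^\top$ is the identity and $K_{ij}K_{jk}=K_{ik}$. So $D$ is a density, and its marginal on a set is obtained by keeping the summands whose variables all lie in that set. On a single variable the marginal density is $1$, on an arc it is $1+\beta_{ij}$, and on a chain it is $(1+\beta_{ij})(1+\beta_{jk})$. The claims follow. ∎

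---

[1] Apart from the scaling by $\eta$, this is the familiar regular representation of a Rees quotient of a semigroup.

### Proposition 6

For an oriented chain system the following are equivalent:

(i) $J_\Sigma\in\mathcal P$;

(ii) $J_\Sigma\in\mathcal C$;

(iii) every arc has a finite class.

Moreover, if every short pair has a finite class then $J_\Sigma\in\mathcal G$, and a rational function generating it can be computed.

*Proof.* Clearly (i) implies (ii). Suppose a connected function generates $J_\Sigma$, and let $\lambda<1$ be the largest of the norms $\|T_{ij}\|$. By proposition 2(i), moves do not change the product of the operators along a walk. If the class of an arc $ij$ were infinite, it would contain walks of arbitrarily large length $m$, each giving $\|T_{ij}\|\le\lambda^m$. Then $i$ and $j$ would be independent, contrary to the definition of $J_\Sigma$. So (ii) implies (iii).

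Given (iii), apply proposition 5 to the set of all arcs, and then proposition 4(iii), to get (i). For the last claim, apply proposition 5 to the short pairs, and then proposition 4(ii). ∎

## 6 ENCODING A COMPUTATION

Let $M$ be a deterministic Turing machine with a one-way infinite tape, started on a blank tape. Call $M$ *bounded* if it visits only finitely many cells. This happens exactly when it halts or repeats a configuration, so the bounded machines are recursively enumerable. Boundedness is undecidable, since halting can be decided for a bounded machine by simulation. Hence the unbounded machines are not recursively enumerable.

### Proposition 7

From $M$ one can compute an oriented chain system $\Sigma$, with a distinguished chain $acb$, such that:

(i) the arc $ab$ lies in no other chain;

(ii) every other arc has a finite class, and no walk in such a class uses the arc $ab$;

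(iii) if $M$ is bounded, the class of $ab$ is finite;

(iv) if $M$ is unbounded, the walk $acb$ can be turned into arbitrarily long walks by moves which do not use the chain $acb$.

*Proof.* We first express $M$ by rewriting rules, in the manner of [Post, 47], and then express the rules by chains.

**The rules.** The letters are the tape symbols (including the blank $\square$), two *markers* $\vdash$ and $\dashv$, and four *heads* $R_q,L_q,R'_q,L'_q$ for each state $q$. Suppose that in state $q$, reading $s$, the machine writes $s'$ and enters state $q'$. We include the rules

$$R_q\,s\to s'R_{q'},\qquad s\,L_q\to s'R_{q'}\qquad\text{if it moves right,}$$

$$R_q\,s\to L_{q'}s',\qquad s\,L_q\to L_{q'}s'\qquad\text{if it moves left.}$$

For every state $q$ and tape symbol $s$ we also include

$$R_q{\dashv}\to L'_q{\dashv},\quad sL'_q\to L'_qs,\quad{\vdash}L'_q\to{\vdash}R'_q,\quad R'_qs\to sR'_q,\quad R'_q{\dashv}\to R_q\square{\dashv}.$$

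So a head which needs a new cell must first travel to the left marker and back. Let $q_0$ be the initial state and put $u_0=\square\,{\vdash}\,R_{q_0}\,{\dashv}\,\square$. The rules simulate $M$ between the markers, and the descendants of $u_0$ have bounded length if and only if $M$ is bounded.

Call two words *equivalent* if they are related by rules used in either direction. The rules preserve the number of heads and the number of each marker. A word with no head is equivalent only to itself. A word with one head can be rewritten in at most one way, so any two equivalent such words have a common descendant. No rule shortens a word. Therefore a word with one head has finitely many equivalents whenever its descendants have bounded length.

A word without $\dashv$ never grows, and a word with one head and without $\vdash$ grows at most once. We conclude:

(∗) A word with at most one head, which lacks one of the two markers, has finitely many equivalents. So has $u_0$, if $M$ is bounded.

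**The chains.** Begin with variables $o$ and $o'$, a variable $g$ for each letter, and arcs $oo'$, $o'g$ and $go$. A word $u=g_1\cdots g_n$ gives the walk

$$\hat u=o\,o'g_1\,o\,o'g_2\cdots g_n\,o\,o'.$$

Write this as $p_0\cdots p_m$, where $m=3n+1$. To *attach* $u$, add new variables $f_1,\dots,f_m$ and the following chains, with their arcs:

- $p_{t-1}f_tp_t$ for $1\le t\le m$;
- $f_tp_tf_{t+1}$ for $1\le t<m$;
- the triangles of a triangulation of the polygon $f_1\cdots f_m$, each written in increasing order of subscript.

Attach both sides of every rule. The two sides of a rule share their first new variable and their last new variable; all other new variables are distinct. Finally attach $u_0$, for which $m=16$, using a triangulation containing the triangle $f_1f_7f_{16}$. This triangle is the chain $acb$.

Each $f_t$ is joined to just two of the original variables, which are distinct, and arcs between new variables increase the subscript. So we have an oriented chain system. Part (i) holds because $ab$ is the closing side of its polygon.

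For an attached word $u$, moves turn $\hat u$ into $o\,f_1f_m\,o'$: insert all the $f_t$, delete $p_1,\dots,p_{m-1}$, and collapse the triangulation. Thus for each rule $u\to v$, moves turn $\hat u$ into $\hat v$.

Similarly, without using the chain $acb$, moves turn the walk $acb$ into $f_1\cdots f_{16}$, and then into $f_1p_1\cdots p_{15}f_{16}$. This contains $\hat v$ for $v={\vdash}R_{q_0}{\dashv}$, and we can replace $v$ by any of its descendants. This proves (iv).

**Finiteness.** We label each arc with a word, and write $\omega(w)$ for the concatenation of the labels along a walk $w$. Let $\omega(go)=g$, and let the arcs $oo'$, $o'g$ and $p_{t-1}f_t$ have the empty label. Put

$$\omega(f_tp_t)=\omega(p_{t-1}p_t),\qquad\omega(f_rf_t)=\omega(p_{r-1}p_r\cdots p_{t-1}).$$

For the arc from the first to the last new variable of a rule, this gives the two sides of the rule, and we choose the left side. Then for every chain $ijk$ the words $\omega(ik)$ and $\omega(ijk)$ are equivalent. So walks in the same class have equivalent labels.

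Give $o$, $o'$ and the letters heights $0$, $2$ and $4$ respectively, and give $f_t$ height one more than $p_{t-1}$. Heights lie between $0$ and $5$, and every arc with the empty label increases the height. So a walk whose label has $n$ letters has length at most $6n+5$. Hence an arc has a finite class if its label has finitely many equivalents.

We have $\omega(ab)=u_0$, so (∗) gives (iii). Every other label is a subword of a single letter, of one side of a rule, of $\omega(ac)=\square{\vdash}$, or of $\omega(cb)=R_{q_0}{\dashv}\square$. It therefore has at most one head and lacks a marker, so the class of the arc is finite by (∗). Every walk in that class has a label lacking the same marker, and so cannot use $ab$. This proves (ii). ∎

## 7 UNDECIDABILITY

### Proposition 8

There is no algorithm which, given a rational probability function generating a graphoid, decides whether some connected function generates the same graphoid.

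*Proof.* Given $M$, form $\Sigma$ as in proposition 7. The arc $ab$ is not a short pair, so every short pair has a finite class. By proposition 6 we can compute a rational function generating the graphoid $J_\Sigma$. By propositions 6 and 7, $J_\Sigma\in\mathcal C$ if and only if $M$ is bounded. ∎

Proposition 6 shows that oriented chain systems cannot distinguish $\mathcal C$ from $\mathcal P$. For that we replace the chain $acb$ by the statements (1). An unbounded machine then forces the equation $T_{ac}T_{cb}=0$, which is not itself an independence statement. Positivity turns it into one, whereas connectivity does not.

### Proposition 9

There is no algorithm which, given a connected rational probability function, decides whether some positive function generates the same graphoid.

*Proof.* Given $M$, form $\Sigma$ as in proposition 7, and let $\Sigma'=\Sigma\setminus\{acb\}$. Add a new variable $d$, and let $J$ consist of $J_{\Sigma'}$ and the three statements (1). We will compute a connected function generating $J$, and show that $J\in\mathcal P$ if and only if $M$ is bounded.

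**Step 1: a positive function which nearly generates $J$.** Apply proposition 5 to $\Sigma$ and the set of all arcs except $ab$. By proposition 7(ii), the resulting function $Q$ makes the ends of every arc dependent, except that $a$ and $b$ are independent. It satisfies all of $\Sigma$, including $acb$.

Extend $Q$ to $d$ in three ways. In $Q_0$, $d$ is constant. In $Q_a$, $d$ has the same set of values as $a$; it copies $a$ with probability $1/2$, and is otherwise drawn uniformly. Define $Q_b$ in the same way from $b$. All three are positive and satisfy $J$, and hence so does

$$Q^+=Q_0\otimes Q_a\otimes Q_b\otimes\Pi_J .$$

We claim that $Q^+$ satisfies no statement outside $J$, other than $(a,c,b)$ and $(a,d,b)$.

Because of the factor $\Pi_J$, we need only consider scopes lying within a chain of $\Sigma'$ or within $abcd$. The first kind are dealt with by $Q_0$, using proposition 4(i) and the dependence of all three pairs of the chain. Within $abcd$, first consider statements $(i,Z,j)$ with $i$ and $j$ single variables.

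- *The pairs $ac$ and $bc$.* $Q_0$ violates $(a,\emptyset,c)$. It also violates $(a,b,c)$, since this and $(a,\emptyset,b)$ would imply $(a,\emptyset,c)$. Conditioning on the constant $d$ changes nothing. The pair $bc$ is similar.
- *The pairs $ad$ and $bd$.* $Q_a$ violates $(a,Z,d)$ for every $Z\subseteq bc$, since it is positive and the distribution of $d$ given $aZ$ varies with $a$. Likewise $Q_b$ violates $(b,Z,d)$ for every $Z\subseteq ac$.
- *The pair $cd$.* $Q_a$ violates $(c,\emptyset,d)$, since $a$ and $c$ are dependent. It satisfies $(b,\emptyset,d)$, so it must also violate $(c,b,d)$. Likewise $Q_b$ violates $(c,a,d)$.

This leaves only $(c,ab,d)$ and the four statements about the pair $ab$. Any other non-trivial statement within $abcd$ implies $(i,Z,j)$ and $(i,Z,k)$ for some $Z$ and distinct $i,j,k$. One of these concerns a pair other than $ab$ and $cd$, and so fails. The claim is proved.

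**Step 2: a connected function generating $J$.** Consider the function $B$ of example 1. A chain of $\Sigma'$ contains at most two of $a,b,c$ and does not contain $d$, so its variables are mutually independent under $B$. Thus $B$ satisfies $J$. It violates $(a,c,b)$ and $(a,d,b)$. By proposition 1(i), $Q^+\otimes B$ is connected and generates $J$. It is rational and can be computed from $M$.

**Step 3: if $M$ is unbounded then $J\notin\mathcal P$.** Let $P$ be positive and satisfy $J$. By propositions 7(iv) and 2, $T_{ac}T_{cb}$ equals arbitrarily long products of operators whose norms are bounded by a constant less than one. So it is zero. By proposition 3(ii), $P$ satisfies $(a,c,b)$, which is not in $J$.

**Step 4: if $M$ is bounded then $J\in\mathcal P$.** By step 1 it is enough to find a positive function $B'$ which satisfies $J$ and violates $(a,c,b)$ and $(a,d,b)$.

Carry out the construction of proposition 5 for $\Sigma$ and the set of all arcs, so that $\beta_{ab}\neq0$. On the variables $abc$ put $D_0=1+\beta_{ac}+\beta_{cb}$. Let $D^*$ be the density of maximum entropy among those with the same three two-variable marginals as $D_0$.

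The sets of values do not depend on $\eta$, and $D_0\to1$ as $\eta\to0$. Since $D^*$ has at least the entropy of $D_0$, also $D^*\to1$. For small $\eta$, then, $D^*$ is positive, and the Lagrange conditions for the maximum give

$$D^*=\psi_{ac}\,\psi_{cb}\,\psi_{ab}$$

for positive functions of the pairs indicated.

In (3), delete the summands belonging to the arc $ab$ and the chain $acb$, and add the summand $D^*-D_0$. This averages to zero over each of $a$, $b$ and $c$, and tends to zero with $\eta$. So for small $\eta$ we obtain a positive density whose marginal on $abc$ is $D^*$.

By proposition 7(i) its marginals on the chains of $\Sigma'$ are unchanged, so it satisfies $\Sigma'$. Its marginal on $ab$ is $1$, so it satisfies $(a,\emptyset,b)$. It violates $(a,c,b)$: otherwise $D^*$ would equal $(1+\beta_{ac})(1+\beta_{cb})$, whose marginal on $ab$ is $1+\beta_{ab}\neq1$.

It remains to add $d$, to which we give the same set of values as $a$. Regard $\psi_{ab}$ as a matrix. Choose a matrix $\phi$ with positive entries, so close to the identity that $\phi'=\phi^{-1}\psi_{ab}$ exists and has positive entries. Given all the other variables, let $d$ take the value $x_d$ with probability

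$$\phi(x_a,x_d)\,\phi'(x_d,x_b)\,/\,\psi_{ab}(x_a,x_b).$$

Call the resulting positive function $B'$. Its marginal on $abcd$ is proportional to $\psi_{ac}\psi_{cb}\,\phi\,\phi'$, so it satisfies $(a,cd,b)$ and $(c,ab,d)$. Thus $B'$ satisfies $J$ and violates $(a,c,b)$. By proposition 3(i) it also violates $(a,d,b)$. ∎

These results limit what can be achieved by adding further axioms to the graphoid properties. By an *inference rule* we mean a finite set of statements, the premises, together with a statement, the conclusion.

### Proposition 10

(i) For every recursively enumerable set of inference rules valid in $\mathcal C$, some member of $\mathcal G\setminus\mathcal C$ obeys them all.

(ii) For rational functions $P$ with $I_P\in\mathcal C$, there is no bound, computable from $P$ by a total algorithm, on the number of values needed by a connected function generating $I_P$.

Both parts remain true with $\mathcal G$ and $\mathcal C$ replaced by $\mathcal C$ and $\mathcal P$, where in (ii) the given function is connected and the one sought is positive.

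*Proof.* (i) Otherwise $M$ would be unbounded exactly when the structure built from it in proposition 8 violated one of the rules. The unbounded machines would then be recursively enumerable.

(ii) For given sets of values there are finitely many patterns of zeros, and connectivity depends only on the pattern. For each pattern, the existence of a function generating a given structure is a first-order sentence about the reals, and so is decidable [Tarski, 51]. A computable bound would therefore contradict proposition 8.

The other versions follow in the same way from proposition 9. ∎

## 8 DISCUSSION

Wilson's condition yields graphoids which positivity cannot, but it does not account for every probabilistic graphoid. The shortfall is not just a consequence of the general difficulty of probabilistic independence. The graphoids in proposition 10(i) already obey every rule valid for probability, so those rules, Intersection, and any effective list of further sound rules together still fail to characterise $\mathcal C$.

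We have not determined whether $\mathcal C$ and $\mathcal G$ differ on four variables. We have also treated only probability, whereas connectivity guarantees Intersection for the other calculi of [Wilson, 94]. Kappa functions and Dempster possibility functions would need a different argument. Their analogue of proposition 2(ii) fails, since a matrix with positive entries can be idempotent under the max-product operation without having rank one. It would be interesting to know whether every graphoid generated by a kappa function is generated by a connected one.

### References

Birch, M. W., 63, Maximum likelihood in three-way contingency tables, *J. Royal Statistical Society B* 25.

Boege, T., 25, On the Intersection and Composition properties of conditional independence, arXiv:2504.11978.

Fink, A., 11, The binomial ideal of the intersection axiom for conditional probabilities, *J. Algebraic Combinatorics* 33.

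Geiger, D., and Pearl, J., 93, Logical and algorithmic properties of conditional independence and graphical models, *Annals of Statistics* 21.

Kühne, L., and Yashfe, G., 22, On entropic and almost multilinear representability of matroids, arXiv:2206.03465.

Li, C. T., 23, Undecidability of network coding, conditional information inequalities, and conditional independence implication, *IEEE Trans. Information Theory* 69; arXiv:2205.11461.

Moussouris, J., 74, Gibbs and Markov random systems with constraints, *J. Statistical Physics* 10.

Pearl, J., 88, *Probabilistic Reasoning in Intelligent Systems*, Morgan Kaufmann.

Peters, J., 15, On the intersection property of conditional independence and its application to causal discovery, *J. Causal Inference* 3.

Post, E. L., 47, Recursive unsolvability of a problem of Thue, *J. Symbolic Logic* 12.

San Martín, E., Mouchart, M., and Rolin, J.-M., 05, Ignorable common information, null sets and Basu's first theorem, *Sankhyā* 67.

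Spohn, W., 94, On the properties of conditional independence, in P. Humphreys (ed.), *Patrick Suppes: Scientific Philosopher*, Vol. 1, Kluwer.

Studený, M., 92, Conditional independence relations have no finite complete characterization, *Trans. 11th Prague Conference on Information Theory, Statistical Decision Functions and Random Processes*.

Tarski, A., 51, *A Decision Method for Elementary Algebra and Geometry*, University of California Press.

Wilson, N., 94, Generating graphoids from generalised conditional probability, *Proc. 10th Conference on Uncertainty in Artificial Intelligence*; arXiv:1302.6852.

Witsenhausen, H. S., 75, On sequences of pairs of dependent random variables, *SIAM J. Applied Mathematics* 28.
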